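# When Pairwise Monotonicity Implies Cyclic Monotonicity: a Characterization by Quasiconvexity

Claude

*Autonomous unpublished manuscript*

Let $b$ be a twisted, nondegenerate $C^2$ coupling between a compact connected set $X\subset\mathbb R^n$ with nonempty interior and an open set $Y\subset\mathbb R^n$. We prove that every $b$-monotone map $X\to Y$ with finite range is $b$-cyclically monotone if and only if $b$ satisfies Loeper's quasiconvexity condition. For $C^4$ couplings on mutually convex domains, this is the weak Ma–Trudinger–Wang condition. When it holds, the range may be any relatively compact, purely 2-unrectifiable subset of $Y$. When it fails, no bound on the length of the cycles to be tested is sufficient. For the squared distance on a closed connected Riemannian manifold of dimension at least two, the criterion for finite ranges is Loeper's condition together with the vanishing of the first Betti number.

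## 1. Introduction

A lower semicontinuous function with a monotone subdifferential is convex (Poliquin [20], Correa-Jofré-Thibault [9]). Thus, for subdifferentials, an inequality on pairs of points implies the corresponding inequality on all cycles. Aussel-Corvellec-Lassonde [6] explained this fact through quasiconvexity: one subtracts an arbitrary linear form and studies the sublevel sets of the difference.

The relation between pairs and cycles matters equally when the duality pairing is replaced by a nonlinear coupling $b(x,y)$. In optimal transport with cost $-b$, monotonicity says that no exchange of two destinations is profitable, and cyclic monotonicity says that the assignment is optimal. In mechanism design, cyclic monotonicity says that an allocation rule can be implemented by payments (Rochet [21]).

For bilinear $b$, Saks-Yu [22] proved that a monotone map with finite range on a convex set is cyclically monotone. Archer-Kleinberg [4] gave a proof by line integrals, and Ashlagi-Braverman-Hassidim-Monderer [5] showed that convexity of the domain is essentially necessary. Sufficient conditions covering certain nonlinear couplings or nonconvex domains are given in [7, 8, 14]. We know of no earlier necessary and sufficient condition for general couplings in dimension greater than one.

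This paper gives such a condition for twisted, nondegenerate couplings between spaces of equal dimension. The point of view of [6] suggests what it should be. Subtract $b(\cdot,z)$ from $b(\cdot,y)$, and require the difference to be quasiconvex in the coordinates $D_yb(\cdot,z)$. This is the condition that Loeper [15] identified with the weak form of the Ma-Trudinger-Wang condition [17], which governs the regularity of optimal maps.

Our main result is a dichotomy (Theorem 5.1). If Loeper's condition holds, pairs suffice for all everywhere defined maps with finite range. They also suffice for relatively compact ranges that are purely 2-unrectifiable, for instance countable sets, rectifiable curves, or sets of zero two-dimensional measure. If the condition fails, then for every $k$ some map with finite range passes the test on all cycles of length at most $k$ and is not cyclically monotone.

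For the squared distance on a closed manifold there is exactly one further obstruction, the first Betti number (Theorem 5.3). As an application, we determine when pairwise exchanges are asymptotically exact for assignment problems with finitely many destinations (Corollary 5.5).

Other characterizations of Loeper's condition, in terms of generalized convex functions, are found in [12, 13, 15]. A stronger curvature condition was brought into mechanism design by Figalli-Kim-McCann [10], who studied the convexity of the screening problem.

## 2. Monotonicity and quasiconvexity

We work in either of the following settings.

**(E)** The set $X\subset\mathbb R^n$ is compact and connected, with nonempty interior, and $Y\subset\mathbb R^n$ is open and nonempty. The function $b$ is $C^2$ on a neighborhood of $X\times Y$. It is *nondegenerate*: the matrix $B=(\partial^2b/\partial x_i\partial y_j)$ is invertible on $X\times Y$. It is *twisted*: $D_yb(\cdot,y)$ is injective on $X$ for each $y\in Y$, and $D_xb(x,\cdot)$ is injective on $Y$ for each $x\in X$.

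For $z\in Y$ we put
$$q_z=D_yb(\cdot,z),\qquad K_z=q_z(X),\qquad e_z=q_z^{-1}:K_z\to X .$$
Being a local diffeomorphism that is injective on the compact set $X$, the map $q_z$ is a $C^1$ diffeomorphism between neighborhoods of $X$ and $K_z$.

**(R)** The set $X=Y=M$ is a smooth compact connected Riemannian manifold without boundary, of dimension $n\ge2$, and $b=-d^2/2$. We identify vectors with covectors and put
$$K_z=\{\xi\in T_zM\mid d(z,\exp_z\xi)=|\xi|\},\qquad e_z=\exp_z|_{K_z}.$$
Recall that $K_z=\{N_z\le1\}$, where $N_z$ is continuous, positively homogeneous and positive away from $0$. The map $e_z$ is onto, and it is a diffeomorphism from $\operatorname{int}K_z=\{N_z<1\}$ onto the complement of the cut locus of $z$. The cut locus is closed and has measure zero, and $b$ is smooth near $(x,z)$ when $x$ lies outside it.

In both settings, $e_y(\xi)$ is uniformly continuous in $(y,\xi)$ as long as $y$ stays in a compact set. Moreover, on a sufficiently small coordinate ball around any point of $Y$ there is a constant $\Lambda$ such that
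$$b(x,y')\ge b(x,y)+\langle\xi,y'-y\rangle-\Lambda|y'-y|^2\qquad\text{whenever }\xi\in K_y,\ x=e_y(\xi).\tag{2.1}$$
In (E) this is Taylor's formula. In (R) it is the semiconcavity of the squared distance (see [23]).

We say that $b$ satisfies *Loeper's condition* if

**(L)** for all $y,z\in Y$, the set $K_z$ is convex and the function
$$g_{y,z}(\xi)=b(e_z(\xi),y)-b(e_z(\xi),z)$$
is quasiconvex on $K_z$.

A multi-valued operator $T:X\to Y$ is *$k$-cyclically monotone* if
$$\sum_{j=1}^k\big[b(x_j,y_j)-b(x_{j+1},y_j)\big]\ge0\qquad\text{whenever }y_j\in T(x_j),\ x_{k+1}=x_1 .\tag{2.2}$$
Repetitions are allowed, so shorter cycles are included. The operator is *monotone* if this holds for $k=2$, and *cyclically monotone* if it holds for all $k$. By a *map* $t:X\to Y$ we always mean a single-valued operator, defined on all of $X$, whose range lies in a compact subset of $Y$.

For a function $u$ on $X$, let
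$$\partial^bu(x)=\{y\in Y\mid x\text{ minimizes }u-b(\cdot,y)\text{ on }X\}.$$
By Rochet's extension [21] of Rockafellar's theorem, an operator $T$ with nonempty values is cyclically monotone if and only if $T\subset\partial^bU$ for some $U:X\to\mathbb R$. In that case $U-b(\cdot,y)$ is constant on $T^{-1}(y)$. If the range of $T$ is finite, $U$ is a maximum of finitely many functions $b(\cdot,y)-c_y$, and so it is continuous.

**Lemma 2.1.** *Let $T$ be cyclically monotone, with nonempty values and finite range. Let $u:X\to\mathbb R$ be continuous, and suppose that $u(x)-b(x,y)$ takes finitely many values on the graph of $T$. Then $T\subset\partial^bu$.*

**Proof.** With $U$ as above, $u-U$ is continuous and takes finitely many values. Since $X$ is connected, it is constant. □

The next proposition is the place where quasiconvexity is used.

**Proposition 2.2.** *Assume* (L). *Let $t$ be a map, and let $u$ be continuous on $X$ and locally Lipschitz on $\operatorname{int}X$. Suppose that, for almost every $x'\in\operatorname{int}X$, the function $b(\cdot,t(x'))$ is differentiable at $x'$ with derivative $Du(x')$. If $(x,z)\in X\times Y$ satisfies*
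$$b(x,z)+b(x',t(x'))\ge b(x',z)+b(x,t(x'))\qquad\text{for all }x'\in X,\tag{2.3}$$
*then $z\in\partial^bu(x)$. In particular, if $t$ is monotone, it is cyclically monotone.*

**Proof.** Choose $\xi_0\in K_z$ with $e_z(\xi_0)=x$, and put $F=(u-b(\cdot,z))\circ e_z$. For almost every $\xi\in\operatorname{int}K_z$ we have $\nabla F(\xi)=\nabla g_{y,z}(\xi)$, where $y=t(e_z(\xi))$.

Inequality (2.3) says that $g_{y,z}(\xi_0)\le g_{y,z}(\xi)$. By quasiconvexity, $g_{y,z}\le g_{y,z}(\xi)$ on $[\xi_0,\xi]$. Hence
$$\langle\nabla F(\xi),\xi-\xi_0\rangle\ge0\qquad\text{for almost every }\xi\in\operatorname{int}K_z .$$
By Fubini's theorem, $F$ is nondecreasing along almost every ray that starts at $\xi_0$ and enters the interior of the convex body $K_z$. By continuity, $F\ge F(\xi_0)$ on $K_z$. Since $e_z$ is onto, $z\in\partial^bu(x)$. □

## 3. Properties of monotone maps

To apply Proposition 2.2 we have to produce the function $u$. We shall use two known facts about a mapping $m$ from an open ball of $\mathbb R^n$ into $\mathbb R^n$.

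(a) Suppose that $\langle m(x')-m(x),x'-x\rangle\ge0$ for all $x,x'$. Then $m$ is differentiable almost everywhere and has locally bounded variation. Its distributional derivative is a measure with positive semidefinite symmetric part. The density of the absolutely continuous part of this measure is the pointwise derivative (Mignot [18], Alberti-Ambrosio [2]; see also [3]).

(b) If $m$ has locally bounded variation and $D^sm$ is the singular part of its derivative, then the density of $D^sm$ with respect to $|D^sm|$ has rank one $|D^sm|$-almost everywhere (Alberti [1]).

We also need an elementary observation.

(c) A matrix $S$ of rank at most one with $\langle Sh,h\rangle\ge0$ for all $h$ is symmetric. Indeed, $\langle a,h\rangle\langle a',h\rangle\ge0$ for all $h$ forces $a$ and $a'$ to be linearly dependent.

To a map $t$ we associate a bounded 1-form $p$. In (E), we set $p(x)=D_xb(x,t(x))$. In (R), we choose any $p(x)\in K_x$ with $\exp_xp(x)=t(x)$. Closedness of $p$ is understood in the sense of distributions on $\operatorname{int}X$.

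**Lemma 3.1.** *Let $t$ be a monotone map.*

(i) *In* (E), *$t$ is differentiable almost everywhere in $\operatorname{int}X$, and $p$ is closed if and only if the matrix*
$$S_t(x)=B(x,t(x))\,Dt(x)$$
*is symmetric almost everywhere.*

(ii) *In* (E), *$S_t$ is symmetric almost everywhere if $t(X)$ is purely 2-unrectifiable, that is, if it meets every Lipschitz image of $\mathbb R^2$ in an $\mathcal H^2$-null set.*

(iii) *In* (R), *if $t(X)$ is countable, then $p$ is closed and $p(x)=D_xb(x,t(x))$ almost everywhere.*

**Proof.** On a small coordinate ball in $\operatorname{int}X$ there is a constant $\Lambda$ with
$$b(x',t(x))-b(x,t(x))\ge\langle p(x),x'-x\rangle-\Lambda|x'-x|^2 .$$
In (E) this follows from the relative compactness of the range. In (R) it is (2.1) with the variables interchanged. Exchanging $x$ and $x'$, adding, and using monotonicity, we get
$$\langle p(x')-p(x),x'-x\rangle\ge-2\Lambda|x'-x|^2 .$$
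Thus (a) applies to $p+2\Lambda\,\mathrm{id}$. In particular, $D^sp$ has positive semidefinite symmetric part, so it is symmetric by (b) and (c). Consequently $p$ is closed if and only if its pointwise derivative is symmetric almost everywhere.

(i) The mapping $(x,y)\mapsto(x,D_xb(x,y))$ is a diffeomorphism of $\operatorname{int}X\times Y$ onto an open set. Hence $t$ is differentiable wherever $p$ is, and there $Dp=D^2_{xx}b+S_t$. The assertion follows.

(ii) Apply monotonicity to $x$ and $x+sh$, divide by $s^2$, and let $s\to0$. This gives $\langle S_t(x)h,h\rangle\ge0$ at every point of differentiability. By (c), it suffices to prove that $\operatorname{rank}Dt\le1$ almost everywhere.

Suppose not. The set of points of differentiability is a countable union of measurable sets on which $t$ is Lipschitz. So there are indices $i\ne j$ and a set $E$ of positive measure on which $t$ is Lipschitz and $\partial_it,\partial_jt$ are linearly independent. By Fubini's theorem, some plane $P$ parallel to the $i$-th and $j$-th axes meets $E$ in a set of positive area. The area formula gives $\mathcal H^2(t(E\cap P))>0$, contrary to the hypothesis.

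(iii) The map $t=\exp p$ is measurable and has countably many level sets. Hence almost every $x$ is a density point of its level set and lies outside the cut locus of $y=t(x)$. On that level set, near $x$, the form $p$ coincides with the differential of the smooth function $b(\cdot,y)$. If $p$ is also differentiable at $x$, its derivative in coordinates is the Hessian matrix of this function, which is symmetric. □

**Remark 3.2.** For bilinear $b$ and finite range, the idea of first showing that $p$ has no circulation is that of Archer-Kleinberg [4]. Alberti's theorem allows us to dispense with finiteness.

## 4. Two obstructions

We now construct maps that pass all tests of bounded length without being cyclically monotone. Unless stated otherwise, the arguments apply in both settings.

A function $w=\max_{1\le i\le N}\varphi_i$, with $\varphi_i=b(\cdot,y_i)-c_i$, will be called *polyhedral*. Its *cells* are the compact sets $\{x\in X\mid\varphi_i(x)=w(x)\}$.

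**Lemma 4.1.** *Every polyhedral function can be approximated uniformly by polyhedral functions whose cells have arbitrarily small diameter.*

**Proof.** It suffices to treat a single function $b(\cdot,y)$, since taking a maximum of several polyhedral functions can only shrink their cells.

Use coordinates around $y$ in which (2.1) holds, and enlarge $\Lambda$ so that $|\xi|\le\Lambda$ there. Let $\mathcal N$ be a finite $\rho$-net of the ball $\{|\eta|\le\Lambda\}$. For small $s>0$ put
$$\varphi_\eta=b(\cdot,y+s\eta)-\tfrac s2|\eta|^2\qquad(\eta\in\mathcal N).$$
As $s\to0$, the function $\max_\eta\varphi_\eta$ tends uniformly to $b(\cdot,y)$.

Let $x$ belong to the cell of $\eta$, and write $x=e_{y+s\eta}(\xi)$. Choose $\eta'\in\mathcal N$ with $|\xi-\eta'|\le\rho$. By (2.1),
$$0\ge\frac{\varphi_{\eta'}(x)-\varphi_\eta(x)}s\ge\tfrac12|\xi-\eta|^2-\tfrac12|\xi-\eta'|^2-4\Lambda^3s .$$
Thus $|\xi-\eta|^2\le\rho^2+8\Lambda^3s$. By the uniform continuity of $e$, all cells are small when $\rho$ and $s$ are small. □

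The first obstruction is a disconnected sublevel set. We offer the outcome $z$ on one piece of it and withhold it on the other. Only a cycle that travels between the two pieces in small steps can detect the omission.

**Proposition 4.2.** *Suppose that $\{w-b(\cdot,z)\le\lambda\}$ is disconnected for some polyhedral $w$, some $z\in Y$ and some $\lambda\in\mathbb R$. Then, for every $k\ge2$, there are a Borel map $t$ with finite range and a continuous function $u$ such that:*

(i) *$t$ is $k$-cyclically monotone;*

(ii) *$u(x)-b(x,t(x))$ takes finitely many values;*

(iii) *on a nonempty relatively open set $V\subset X$ one has $t(x)=z\notin\partial^bu(x)$.*

*In particular, $t$ is not cyclically monotone.*

**Proof.** Split the sublevel set into two disjoint nonempty compact sets. Surround them by relatively open sets $U_0,U_1$ at distance $r>0$ from each other. For some $\varepsilon>0$ we have $w-b(\cdot,z)>\lambda+3\varepsilon$ outside $U_0\cup U_1$.

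By Lemma 4.1 we may replace $w$ with a polyhedral function, still written $w=\max_{1\le i\le N}\varphi_i$, whose cells have diameter less than $r/k$ and which satisfies
$$m_l:=\inf_{U_l}\,(w-b(\cdot,z))\le\lambda+\varepsilon\quad(l=0,1),\qquad w-b(\cdot,z)>\lambda+2\varepsilon\ \text{ outside }U_0\cup U_1 .$$
Number the two sets so that $m_0\le m_1$. By compactness, there is $\gamma>0$ such that
$$\operatorname{diam}\{\varphi_i>w-\gamma\}<r/k\qquad(1\le i\le N).\tag{4.1}$$

Fix $0<\delta<\min\{\varepsilon,\gamma/k\}$, and put $y_0=z$ and $\varphi_0=b(\cdot,z)+m_1+\delta$. The compact set $\{\varphi_0\ge w\}$ is contained in $U_0\cup U_1$, and the open set $\{\varphi_0>w\}$ meets both $U_0$ and $U_1$. Define
$$V=U_0\cap\{\varphi_0>w\},\qquad u=\begin{cases}\varphi_0&\text{on }V,\\ w&\text{on }X\setminus V.\end{cases}$$
Then $u$ is continuous and $u\ge w$. Let $i(x)=0$ on $V$. Elsewhere, let $i(x)$ be the least $i\ge1$ with $\varphi_i(x)=w(x)$. Set $t(x)=y_{i(x)}$.

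Since $u(x)=\varphi_{i(x)}(x)$, assertion (ii) holds. Since $u-\varphi_0$ vanishes on $V$ and is negative somewhere in $U_1$, so does (iii). By Lemma 2.1, $t$ is not cyclically monotone.

It remains to prove (i). For a cycle $x_1,\dots,x_k$, the sum in (2.2) equals $\sum_jD_j$, where
$$D_j=u(x_{j+1})-\varphi_{i(x_j)}(x_{j+1}).$$
We have $D_j\ge0$ unless $x_j\in V$ and $x_{j+1}\in U_1$. In that case $D_j\ge-\delta$, by the definition of $m_1$.

Suppose that the sum is negative. Then the cycle contains a step from $V$ to $U_1$, and every $D_j$ is less than $k\delta<\gamma$. Follow the cycle from the end of that step until it first returns to $V$. Each step $x_j\to x_{j+1}$ on the way has $i(x_j)\ge1$, and both of its endpoints lie in $\{\varphi_{i(x_j)}>w-\gamma\}$. By (4.1), its length is less than $r/k$. Fewer than $k$ such steps cannot lead from $U_1$ to $V\subset U_0$. This contradiction proves (i). □

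**Lemma 4.3.** *If the sets $\{w-b(\cdot,z)\le0\}$ are connected or empty for all polyhedral $w$ and all $z\in Y$, then* (L) *holds.*

**Proof.** Fix $z\in Y$ and $\xi_0,\xi_1\in K_z$. In (R), take these two points in $\operatorname{int}K_z$. Put $x_l=e_z(\xi_l)$, so that $b(x_l,\cdot)$ is differentiable at $z$ with derivative $\xi_l$. Consider
$$H=\bigcap_{y\in Y}\Big\{x\in X\ \Big|\ b(x,y)-b(x,z)\le\max_{l=0,1}\big(b(x_l,y)-b(x_l,z)\big)\Big\}.$$
Every finite subintersection is compact, and is connected by hypothesis. Hence $H$ is connected. It contains $x_0$ and $x_1$.

Let $\xi\in K_z$ with $e_z(\xi)\in H$. Take $y=z+s\eta$ in coordinates, use (2.1), and let $s\downarrow0$. We obtain $\langle\xi,\eta\rangle\le\max_l\langle\xi_l,\eta\rangle$ for every $\eta$, so that $\xi\in[\xi_0,\xi_1]$. Thus $e_z^{-1}(H)$ is a compact subset of this segment and contains its endpoints. If $e_z$ is injective on it, it is homeomorphic to $H$, and so it is the whole segment. We have proved:

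$(*)$ If $e_z$ is injective on $K_z\cap[\xi_0,\xi_1]$, then $[\xi_0,\xi_1]\subset K_z$, and $g_{y,z}\le\max_lg_{y,z}(\xi_l)$ on this segment for every $y\in Y$.

In (E) this gives (L).

In (R) it suffices to prove that $N=N_z$ is convex. Indeed, $(*)$ then applies to all segments in $\operatorname{int}K_z$, and (L) follows by continuity.

Since $|\xi|=d(z,e_z(\xi))$ on $K_z$, the injectivity required in $(*)$ holds whenever the norm is strictly monotone along the segment. By homogeneity, on any such segment $N$ does not exceed the larger of its values at the endpoints. Therefore, on a line missing the origin, $N$ can have a strict local maximum only at the point nearest to the origin.

Suppose that $N$ is not convex. By continuity, it is not convex on some line missing the origin. After scaling, we may write this line as $\{(s,1)\mid s\in\mathbb R\}$ in orthonormal coordinates of the plane that it spans. There are then a compact interval $J$ and an open interval $I$ such that, for $\alpha\in I$, the maximum
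$$\beta(\alpha)=\max_{s\in J}\,\big(N(s,1)-\alpha s\big)$$
is attained only in the interior of $J$. The function $\beta$ is convex. Where it is differentiable, the maximizer is unique and equals $s_\alpha=-\beta'(\alpha)$.

For such an $\alpha$, let $\ell$ be the linear form with coefficients $(\alpha,\beta(\alpha))$. On the cone over $J\times\{1\}$ we have $N\le\ell$, with equality only on the ray through $(s_\alpha,1)$. So $N$ has a strict local maximum on the line $\{\ell=1\}$ at the point where this ray meets it. That point must be the one nearest to the origin. Hence $(\alpha,\beta(\alpha))$ is a positive multiple of $(s_\alpha,1)$.

It follows that $\beta>0$ and $\beta\beta'=-\alpha$ almost everywhere on $I$. Thus $\beta(\alpha)=\sqrt{R^2-\alpha^2}$ on $I$ for some constant $R$, which contradicts the convexity of $\beta$. □

**Remark 4.4.** The passage from connected contact sets to quasiconvexity goes back to Loeper [15]. Figalli-Rifford-Villani [11] derived (L) on manifolds from the continuity of optimal maps. We have included a proof because our hypothesis is different.

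The second obstruction is topological.

**Proposition 4.5.** *In* (R), *suppose that $H^1(M;\mathbb R)\ne0$. Then, for every $k\ge2$, some map with finite range is $k$-cyclically monotone but not cyclically monotone.*

**Proof.** Let $\omega$ be a smooth closed 1-form that is not exact. Choose $\rho>0$ with $4k\rho$ less than the injectivity radius, and let $y_1,\dots,y_N$ be a $\rho$-net of $M$. Put $\varphi_i=b(\cdot,y_i)$ and $w=\max_i\varphi_i$, so that $w\ge-\rho^2/2$.

On the open ball $U_i$ of center $y_i$ and radius $2\rho$, choose a primitive $a_i$ of $\omega$. Let $C$ bound all the $|a_i|$, and fix $\delta>0$ with $2kC\delta<\rho^2/2$. Then
$$w(x)-\varphi_i(x)\le2kC\delta\quad\Longrightarrow\quad d(x,y_i)<3\rho/2 .\tag{4.2}$$
Define
$$u(x)=\max\{\varphi_i(x)+\delta a_i(x)\mid U_i\ni x\},$$
let $i(x)$ be a maximizing index, and put $t(x)=y_{i(x)}$. We have $w(x)-\varphi_{i(x)}(x)\le2C\delta$. By (4.2), a ball of radius $\rho/4$ is contained in $U_i$ for every index $i$ that is used on it. In particular, $u$ is continuous.

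Suppose that a cycle $x_1,\dots,x_k$ violates (2.2), and write $i_j=i(x_j)$. Then
$$\sum_j\big[w(x_{j+1})-\varphi_{i_j}(x_{j+1})\big]<\sum_j\big[w(x_j)-\varphi_{i_j}(x_j)\big]\le2kC\delta .$$
The terms on the left are nonnegative, so (4.2) places both $x_j$ and $x_{j+1}$ within $3\rho/2$ of $y_{i_j}$. Hence all the $U_{i_j}$ lie in the ball of center $x_1$ and radius $4k\rho$. On this ball $\omega$ has a primitive $a$, and each $a_{i_j}-a$ is constant on $U_{i_j}$. The definition of $u$ gives
$$\varphi_{i_j}(x_j)-\varphi_{i_j}(x_{j+1})\ge(u-\delta a)(x_j)-(u-\delta a)(x_{j+1}).$$
Summing over $j$ yields (2.2), a contradiction. So $t$ is $k$-cyclically monotone.

If $t$ were cyclically monotone, we would have $t\subset\partial^bU$ with $U$ continuous. Let $a$ be a primitive of $\omega$ on any ball of radius $\rho/4$. On that ball, $u-U-\delta a$ is continuous and takes finitely many values, so it is constant. Thus $\delta\omega=d(u-U)$ on $M$, contrary to the choice of $\omega$. □

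## 5. The characterizations

Recall that maps are defined on all of $X$ and have relatively compact range in $Y$.

**Theorem 5.1.** *In setting* (E), *the following assertions are equivalent.*

(i) *Loeper's condition* (L) *holds.*

(ii) *Every monotone map $t$ for which $S_t$ is symmetric almost everywhere in $\operatorname{int}X$ is cyclically monotone.*

(iii) *Every monotone map with purely 2-unrectifiable range is cyclically monotone.*

(iv) *Every monotone map with finite range is cyclically monotone.*

(v) *For some $k\ge2$, every $k$-cyclically monotone map with finite range is cyclically monotone.*

**Proof.** Assume (i), and let $t$ be as in (ii). By Lemma 3.1, the bounded form $p$ is closed. Fix $z\in Y$. The set $\operatorname{int}X$ is diffeomorphic to the convex set $\operatorname{int}K_z$, so $p=Du$ for a locally Lipschitz function $u$ on $\operatorname{int}X$. The function $u\circ e_z$ has bounded gradient on $\operatorname{int}K_z$, so it is Lipschitz there. Hence $u$ extends continuously to $X$, and Proposition 2.2 gives (ii).

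Lemma 3.1 shows that (ii) implies (iii). Clearly (iii) implies (iv), and (iv) implies (v).

Finally, if (L) fails, Lemma 4.3 provides a disconnected sublevel set. Proposition 4.2 then contradicts (v). □

**Remark 5.2.** Suppose that $b$ is $C^4$ and that the domains are mutually convex, meaning that all the sets $D_yb(X,y)$ and $D_xb(x,Y)$ are convex. By Loeper [15] and Kim-McCann [13], (L) is then equivalent to the weak Ma-Trudinger-Wang condition
$$\frac{d^2}{ds^2}\Big|_{s=0}\big\langle D^2_{yy}b(e_z(\xi+sv),z)\,\eta,\eta\big\rangle\ge0\qquad(z\in Y,\ \xi\in\operatorname{int}K_z,\ v\perp\eta).$$
Each of (ii)–(v) therefore characterizes that condition.

For $b(x,y)=\langle x,y\rangle$, condition (L) says that $X$ is convex. In this case the implication from (i) to (iv) is the theorem of Saks-Yu [22], and its converse corresponds to [5].

The symmetry in (ii) is necessary for cyclic monotonicity. Indeed, if $t\subset\partial^bU$, then $U$ is locally Lipschitz on $\operatorname{int}X$ and $p=DU$ almost everywhere. Thus, under (L), a map is cyclically monotone exactly when it is monotone and $S_t$ is symmetric almost everywhere. No condition on its jumps or other singularities is needed.

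The dimension two in (iii) is sharp. For bilinear $b$, with $Y=\mathbb R^n$ and $n\ge2$, the map $x\mapsto(-x_2,x_1,0,\dots,0)$ is monotone and has planar range, but it is not cyclically monotone.

**Theorem 5.3.** *In setting* (R), *the following assertions are equivalent.*

(i) *Loeper's condition* (L) *holds and $H^1(M;\mathbb R)=0$.*

(ii) *Every monotone map with countable range is cyclically monotone.*

(iii) *Every monotone map with finite range is cyclically monotone.*

(iv) *For some $k\ge2$, every $k$-cyclically monotone map with finite range is cyclically monotone.*

**Proof.** Assume (i), and let $t$ be monotone with countable range. By Lemma 3.1, $p$ is closed and equals $D_xb(x,t(x))$ almost everywhere. Its local primitives are Lipschitz. Since $H^1(M;\mathbb R)=0$, it has a global primitive, and Proposition 2.2 gives (ii).

Clearly (ii) implies (iii), and (iii) implies (iv). If (iv) holds, Proposition 4.2 and Lemma 4.3 give (L), while Proposition 4.5 gives $H^1(M;\mathbb R)=0$. □

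**Remark 5.4.** Round spheres satisfy (L) by [16], so pairs suffice on $S^n$ for $n\ge2$. Flat tori satisfy (L), because $g_{y,z}$ is then a maximum of affine functions, but their first cohomology is nonzero. A negative sectional curvature at a single point rules out (L) [15]. In the last two cases, no bounded cycle length suffices.

A homological hypothesis already appears among the sufficient conditions of Kushnir-Lokutsievskiy [14]. According to the recent preprint [19], the weak Ma-Trudinger-Wang condition in setting (R) implies convexity of the sets $K_z$ and a global support property. This would allow (L) to be replaced by that curvature condition in Theorem 5.3. None of our proofs uses [19].

We next apply Theorem 5.1 to exchange algorithms. For probability measures $\mu$ on $X$ and $\nu$ compactly supported in $Y$, let $W(\mu,\nu)$ be the maximum of $\int b\,d\pi$ over all couplings $\pi$ of $\mu$ and $\nu$.

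A *sequence of assignments* for $(\mu,\nu)$ is a sequence of families $(x_i^N,y_i^N)_{1\le i\le N}$ in $X\times\operatorname{supp}\nu$ whose empirical marginals converge weakly to $\mu$ and $\nu$. Its *values* are the numbers $N^{-1}\sum_ib(x_i^N,y_i^N)$. It is *$k$-stable* if, for each $N$, no permutation of at most $k$ of the $y_i^N$ increases the value.

**Corollary 5.5.** *In setting* (E), *let $\mu$ be a probability measure with support $X$.*

(i) *Suppose that* (L) *holds and that $\operatorname{supp}\nu$ is a compact, purely 2-unrectifiable subset of $Y$. Then the values of every 2-stable sequence of assignments converge to $W(\mu,\nu)$.*

(ii) *Suppose that* (L) *fails. Then for every $k\ge2$ there are a finitely supported $\nu$ and a $k$-stable sequence of assignments whose values converge to a number less than $W(\mu,\nu)$.*

**Proof.** (i) Let $\pi$ be a weak cluster point of the empirical measures of the pairs. It is a coupling of $\mu$ and $\nu$. Its support is monotone, by 2-stability and the continuity of $b$, and projects onto $X$.

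Choose a map $t$ whose graph lies in this support. By Lemma 3.1, the construction in the proof of Theorem 5.1 applies to $t$ and gives a continuous function $u$. Every point of $\operatorname{supp}\pi$ satisfies (2.3), so $\operatorname{supp}\pi\subset\partial^bu$ by Proposition 2.2.

Put $v(y)=\max_X(b(\cdot,y)-u)$. Then $u(x)+v(y)\ge b(x,y)$ everywhere, with equality on $\operatorname{supp}\pi$. Thus $\pi$ is optimal, and the assertion follows by weak compactness.

(ii) Take $t$, $u$, $z$ and $V$ from Lemma 4.3 and Proposition 4.2. Let $\pi$ be the image of $\mu$ under $x\mapsto(x,t(x))$, and let $\nu$ be its second marginal.

The support of $\pi$ projects onto $X$ and contains $V\times\{z\}$, and $u(x)-b(x,y)$ takes finitely many values on it. By Lemma 2.1, it is not cyclically monotone. Since optimal couplings have cyclically monotone support [23, Chapter 5], $\pi$ is not optimal.

Independent samples from $\pi$ almost surely lie on the graph of $t$ and have empirical measures converging to $\pi$. They form a $k$-stable sequence, because a permutation of at most $k$ elements decomposes into cycles of length at most $k$. □

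We finally return to subdifferentials. In setting (E), the function $u$ of Proposition 4.2 satisfies $Du(x)=D_xb(x,t(x))$ almost everywhere in $\operatorname{int}X$. So, without (L), monotonicity of a map that represents the gradient almost everywhere does not give global support. Monotonicity of the whole Clarke subdifferential $\partial f$ always does.

**Proposition 5.6.** *In setting* (E), *let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, with $\emptyset\ne\operatorname{dom}f\subset X$, and let*
$$T(x)=\{y\in Y\mid D_xb(x,y)\in\partial f(x)\}.$$
*Then $T$ is monotone if and only if $T=\partial^bf$.*

**Proof.** The operator $\partial^bf$ is monotone, and it is contained in $T$ by Fermat's rule. Suppose that $T$ is monotone, let $z\in T(x)$, and put $a=q_z(x)$. For $\varepsilon>0$, let $x_\varepsilon$ minimize
$$f-b(\cdot,z)+\tfrac\varepsilon2|q_z(\cdot)-a|^2$$
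on $X$. Along a sequence $\varepsilon\to0$, the points $x_\varepsilon$ converge to a minimizer $\bar x$ of $f-b(\cdot,z)$. Fermat's rule gives
$$D_xb(x_\varepsilon,z)+\varepsilon B(x_\varepsilon,z)\big(a-q_z(x_\varepsilon)\big)\in\partial f(x_\varepsilon).$$
By the inverse function theorem, for small $\varepsilon$ this vector equals $D_xb(x_\varepsilon,y_\varepsilon)$, where $y_\varepsilon\in Y$ and $(y_\varepsilon-z)/\varepsilon\to a-q_z(\bar x)$. Monotonicity of $T$ yields
$$b(x_\varepsilon,y_\varepsilon)-b(x_\varepsilon,z)\ge b(x,y_\varepsilon)-b(x,z).$$
Dividing by $\varepsilon$ and passing to the limit, we find $-|q_z(\bar x)-a|^2\ge0$. Hence $\bar x=x$, that is, $z\in\partial^bf(x)$. □

**Remark 5.7.** This proof adapts Minty's quadratic perturbation argument. For bilinear $b$, the statement is a form of Poliquin's theorem [20].

## References

[1] G. Alberti: Rank one property for derivatives of functions with bounded variation, Proc. Roy. Soc. Edinburgh Sect. A 123 (1993), 239–274.

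[2] G. Alberti, L. Ambrosio: A geometrical approach to monotone functions in $\mathbb R^n$, Math. Z. 230 (1999), 259–316.

[3] L. Ambrosio, N. Fusco, and D. Pallara: Functions of Bounded Variation and Free Discontinuity Problems, Oxford University Press, 2000.

[4] A. Archer, R. Kleinberg: Truthful germs are contagious: a local-to-global characterization of truthfulness, Games Econom. Behav. 86 (2014), 340–366.

[5] I. Ashlagi, M. Braverman, A. Hassidim, and D. Monderer: Monotonicity and implementability, Econometrica 78 (2010), 1749–1772.

[6] D. Aussel, J.-N. Corvellec, and M. Lassonde: Subdifferential characterization of quasiconvexity and convexity, J. Convex Anal. 1 (1994), 195–201.

[7] A. Berger, R. Müller, and S. H. Naeemi: Characterizing implementable allocation rules in multi-dimensional environments, Soc. Choice Welf. 48 (2017), 367–383.

[8] J. C. Carbajal, R. Müller: Implementability under monotonic transformations in differences, J. Econom. Theory 160 (2015), 114–131.

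[9] R. Correa, A. Jofré, and L. Thibault: Subdifferential monotonicity as characterization of convex functions, Numer. Funct. Anal. Optim. 15 (1994), 531–535.

[10] A. Figalli, Y.-H. Kim, and R. J. McCann: When is multidimensional screening a convex program?, J. Econom. Theory 146 (2011), 454–478.

[11] A. Figalli, L. Rifford, and C. Villani: Necessary and sufficient conditions for continuity of optimal transport maps on Riemannian manifolds, Tohoku Math. J. 63 (2011), 855–876.

[12] S. Jeong: An alternative definition for c-convex functions and another synthetic statement of MTW condition, arXiv:2505.12063 (2025).

[13] Y.-H. Kim, R. J. McCann: Continuity, curvature, and the general covariance of optimal transportation, J. Eur. Math. Soc. 12 (2010), 1009–1040.

[14] A. Kushnir, L. Lokutsievskiy: When is a monotone function cyclically monotone?, Theor. Econ. 16 (2021), 853–879.

[15] G. Loeper: On the regularity of solutions of optimal transportation problems, Acta Math. 202 (2009), 241–283.

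[16] G. Loeper: Regularity of optimal maps on the sphere: the quadratic cost and the reflector antenna, Arch. Ration. Mech. Anal. 199 (2011), 269–289.

[17] X.-N. Ma, N. S. Trudinger, and X.-J. Wang: Regularity of potential functions of the optimal transportation problem, Arch. Ration. Mech. Anal. 177 (2005), 151–183.

[18] F. Mignot: Contrôle dans les inéquations variationelles elliptiques, J. Funct. Anal. 22 (1976), 130–185.

[19] OpenAI: Global support and convex injectivity domains under weak MTW, preprint (2026), github.com/openai/math.

[20] R. A. Poliquin: Subgradient monotonicity and convex functions, Nonlinear Anal. 14 (1990), 305–317.

[21] J.-C. Rochet: A necessary and sufficient condition for rationalizability in a quasi-linear context, J. Math. Econom. 16 (1987), 191–200.

[22] M. Saks, L. Yu: Weak monotonicity suffices for truthfulness on convex domains, Proc. 6th ACM Conference on Electronic Commerce (2005), 286–293.

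[23] C. Villani: Optimal Transport: Old and New, Springer, Berlin, 2009.
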